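# How Fast Iterative Reweighting Runs Away under Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Batched MALLS (Zhao et al., 2021) estimates importance weights without a holdout set, applies them to the posterior, and feeds the corrected classifier back into the estimator. We ask how much this loop can multiply the error of a good classifier. We assume unlimited unlabeled data and a model that fits its training set and is otherwise the exact posterior. When the source and medial distributions agree, the worst-case factor after $T$ rounds is $\Theta(T^{3/2})$. When they differ by a log-ratio $\gamma\le1$, it is $T^{3/2}e^{\Theta(\gamma^2T)}$, up to constants, for all $T\le e^{1/\gamma}$. With $k$ classes, no mismatch and a Bayes-optimal start, it is $\min\{\sqrt T,k\}$ up to logarithms. In particular, the loop can drive a Bayes classifier with error $O(1/k)$ to error $1-O(1/k)$.

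## 1 Introduction

**Iterative Reweighting** Blackbox shift estimation uses a classifier to estimate importance weights, and the weights are then used to improve the classifier. Zhao et al. (2021) recommend repeating this exchange. They also recommend computing the confusion matrix on the training set and applying the weights at inference time. Their guarantees concern a different procedure, with one estimate on an independent holdout.

**Feedback without a Holdout** A model that fits its training set has a diagonal confusion matrix there. The estimator then treats the model's test predictions as true labels. A class that is predicted too rarely loses weight, and so tends to be predicted more rarely still. The loop improves a likelihood, so one might expect it to settle near a good starting point, with error within a constant factor of the initial error.

**The Medial Distribution** Subsampling by predicted labels moves the label frequencies of the training set to a *medial distribution*, but leaves the posterior unchanged. Weights computed against the medial distribution therefore favor the same classes in every round.

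This paper determines how quickly these two effects can compound.

**Our contributions**:

1. A guarantee for every starting classifier. It does not depend on the number of classes, the target's label proportions, or a singular value of the confusion matrix.
2. Constructions showing that its exponent $3/2$ is exact, and that a medial mismatch $\gamma$ triggers exponential growth after order $\gamma^{-2}$ rounds.
3. Bounds for $k$ classes that match up to logarithms, including a near-total collapse from the true importance weights.

## 2 Related Works

**Label Shift Estimation** Confusion matrix estimators have guarantees when the classifier is independent of the data used to evaluate it (Lipton et al., 2018; Azizzadenesheli et al., 2019). The EM algorithm of Saerens et al. (2002) iterates with soft counts, and its maximum likelihood estimate is consistent under calibration and identifiability (Garg et al., 2020). Prior updates from hard predictions remain in use (Zhang et al., 2026).

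**Hard Counts** Without mismatch, our recursion is a multiclass form of CDE-Iterate (Xue and Weiss, 2009). The closest analysis is by Tasche (2017), who treats two classes, proves convergence, and shows by example that the limit can be the wrong prior. Runaway of a binary detector that estimates priors from its own decisions goes back to Davisson and Schwartz (1970). We know of no earlier rates for the growth of classification error with the number of rounds or classes.

**Classification Likelihood** The recursion is also classification EM with fixed components (Celeux and Govaert, 1992). Kearns et al. (1997) study its objective as the weighted $K$-means loss. The monotonicity of this loss is classical, and our upper bounds start from it.

## 3 Preliminaries

**Label Shift** There are $k\ge2$ classes, with positive source probabilities $P_{\rm src}(y)$ and positive target probabilities $\pi_y=P_{\rm trg}(y)$. Let $\mu$ be the target law of the features. Let $f_y$ be the density of the shared class-conditional law with respect to $\mu$. Then $\sum_y\pi_yf_y=1$, and the target error is
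$$\operatorname{err}(h)=1-\int\pi_{h(x)}f_{h(x)}(x)\,d\mu(x).$$

**The Loop** Fix a training set $S$, selected using features, with positive label frequencies $P_{\rm med}$. We assume that the model outputs the observed label on $S$. Elsewhere it outputs the exact source posterior, proportional to $P_{\rm src}(y)f_y(x)$. This idealizes a consistent interpolating estimator (Belkin et al., 2019). We also assume unlimited unlabeled test data.

The confusion matrix on $S$ is $\operatorname{diag}(P_{\rm med})$, so a classifier $h$ yields the weights $r(y)=\mu(h=y)/P_{\rm med}(y)$. The regularized estimator used in MALLS returns the same weights whenever its regularization constant is below $\min_yP_{\rm med}(y)$. Multiplying the posterior by $r$ and repeating gives
$$q_t(y)=\mu(h_{t-1}=y),\qquad h_t(x)\in\arg\max_y\,b_y\,q_t(y)f_y(x),\qquad b_y=\frac{P_{\rm src}(y)}{P_{\rm med}(y)}.\tag{1}$$
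Ties are broken arbitrarily.

**Mismatch** We treat $P_{\rm med}$ as a free parameter and call $\log(\max_yb_y/\min_yb_y)$ the *mismatch*. It is zero when $P_{\rm med}=P_{\rm src}$. Ideal subsampling by true labels also gives (1) with $b\equiv1$, because the model then learns the medial posterior. Throughout, $c$ and $C$ denote positive absolute constants.

## 4 Stability

**Theorem 1.** *Suppose the mismatch is at most $\gamma\le1$. For every $h_0$ and every $T\ge1$,*
$$\operatorname{err}(h_T)\le C\,T^{3/2}e^{C\gamma^2T}\operatorname{err}(h_0).$$

The proof treats the negative classification log-likelihood as an energy. Let $\varepsilon=\operatorname{err}(h_0)$. The region where $h_0$ is unreliable can supply energy $O(\varepsilon)$ per round, or $O(T\varepsilon)$ in total. Eliminating a class quickly dissipates energy, while eliminating it slowly ties energy up for many rounds. As a result, energy $E$ can eliminate classes of total mass $O(E\sqrt T)$. A mismatch returns up to $\gamma$ units of energy per unit of eliminated mass.

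With few classes and a moderate shift, the supply of energy runs out.

**Theorem 2.** *Suppose there is no mismatch and $h_0(x)\in\arg\max_yq_0(y)f_y(x)$ for a positive prior $q_0$. Let $W$ be the ratio of the largest to the smallest value of $\pi_y/q_0(y)$. Then for all $T\ge1$,*
$$\operatorname{err}(h_T)\le C\log(kW)\min\{\sqrt T,k\}\operatorname{err}(h_0).$$

The uncorrected source classifier has $q_0=P_{\rm src}$. The target Bayes classifier has $W=1$.

## 5 Runaway

We now show that the same energy can be reused to eliminate one class after another.

**Theorem 3.** *For every sufficiently large $k$, there is a $k$-class problem with $P_{\rm src}=P_{\rm med}=P_{\rm trg}$ in which, starting from the Bayes classifier,*
$$\operatorname{err}(h_0)\le C/k,\qquad\operatorname{err}(h_t)\ge1-C/k\quad\text{for all }t\ge Ck^2\log k.$$

The same construction with fewer stages multiplies the error by $c\min\{\sqrt{T/\log T},k\}$ in $T$ rounds. Theorem 2 is therefore tight up to logarithms. In this example, soft EM leaves $h_0$ unchanged. So does the regularized estimator on an unlimited source holdout.

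**Theorem 4.** *For every sufficiently large $T$ and every $\gamma\in[0,1]$, there is a problem with $P_{\rm src}=P_{\rm trg}$ and mismatch at most $\gamma$ in which, starting from the Bayes classifier,*
$$\frac{\operatorname{err}(h_T)}{\operatorname{err}(h_0)}\ge c\,T^{3/2}\exp\left(\frac{c\gamma^2T}{1+\gamma\log T}\right).$$
*For $\gamma=0$, it has $\operatorname{err}(h_0)=O(T^{-3/2})$ and $\operatorname{err}(h_T)=1-O(T^{-1/2})$.*

Theorems 1 and 4 match up to their constants when $\gamma=0$, and more generally when $\gamma\log T\le1$. For every fixed $\gamma>0$, the worst case eventually exceeds $\exp(c\gamma T/\log T)$.

By Theorem 2, the rate $T^{3/2}$ requires exponentially many classes when there is no shift or mismatch. If one class may be extremely rare in the source and $h_0$ is the source Bayes classifier, then $O(T^3)$ classes suffice.

## 6 Conclusion

Without a holdout, iterative reweighting can destroy an optimal classifier even when the posterior is exact. The worst-case speed is polynomial if the medial and source distributions agree, and nearly exponential otherwise. Our results concern a fixed training set and posterior, and do not cover retraining or new queries between rounds. The logarithmic gaps for fixed $k$ and for $T>e^{1/\gamma}$ remain open.

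# Supplementary Materials

## 7 Proofs

### 7.1 Proofs of Theorems 1 and 2

Rescale $b$ so that $1\le b_y\le e^\gamma$. Put $\varepsilon=\operatorname{err}(h_0)$ and $\delta_t=\sum_y(\pi_y-q_t(y))_+$. The latter is the total variation distance between the laws of $Y$ and $h_{t-1}(X)$, so $\delta_t\le\operatorname{err}(h_{t-1})$.

The classifier $h_t$ minimizes $\sum_yb_yq_t(y)\Pr(h(X)\ne y\mid Y=y)$. Comparing it with $h_0$ gives
$$\operatorname{err}(h_t)\le\delta_t+e^\gamma(\varepsilon+\delta_t).\tag{2}$$

Define $\rho_t(x)=q_{t+1}(h_t(x))f_{h_t(x)}(x)$. On $\{h_0=y\}$ we have
$$(1-\rho_0)_+\le(1-\pi_yf_y)+(\pi_y-q_1(y))_+f_y.$$
Thus $\int(1-\rho_0)_+\,d\mu\le2\varepsilon$, and
$$\mu(\rho_0<1/2)\le4\varepsilon,\qquad\int_{\rho_0\ge1/2}\log(1/\rho_0)\,d\mu\le4\varepsilon.\tag{3}$$

Fix a set $N$ outside which $\rho_0$ is almost everywhere bounded away from zero. Let $\nu=\mu(N)$ and $g_t(y)=\mu(\{h_t=y\}\setminus N)$. Suppressing the argument $y$, define
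$$E_t=\int_{N^c}\log\frac1{\rho_t}\,d\mu,\qquad D_t=\sum_y\Big(g_t\log\frac{g_t}{q_t}-g_t+q_t\Big),\qquad F_t=\sum_yg_t\log_+\frac{\pi}{g_t}.$$
Both $D_t$ and $F_t$ are sums of nonnegative terms. Finally, put
$$B_t=F_t+\sum_{s=1}^tD_s,\qquad\Delta_t=\sum_y(\pi-g_t)_+.$$
Note that $\delta_{t+1}\le\Delta_t$ and $\Delta_0\le\varepsilon+\nu$.

**Lemma 1.** $B_t\le E_0+(t+1)\nu+\gamma(\varepsilon+\Delta_t)$.

*Proof.* By (1), $b_{h_t}q_t(h_t)f_{h_t}\ge b_{h_{t-1}}\rho_{t-1}$. By induction every $E_t$ is finite, and
$$E_t-E_{t-1}\le-\sum_yg_t\log\frac{q_{t+1}}{q_t}+\sum_y(g_t-g_{t-1})\log b_y.$$
Since $q_{t+1}\ge g_t$, the first term is at most $\nu-D_t$. The second term telescopes. As $g_t$ and $g_0$ have equal total mass, its sum is at most $\gamma\sum_y(g_0-g_t)_+\le\gamma(\varepsilon+\Delta_t)$.

The average of $f_y$ on $\{h_t=y\}\setminus N$ is at most $1/\max\{g_t(y),\pi_y\}$. Jensen's inequality therefore gives
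$$E_t\ge F_t-\sum_yg_t\log\frac{q_{t+1}}{g_t}\ge F_t-\nu.$$
Combining the bounds proves the claim. ∎

**Lemma 2.** *For all $a\ge1$ and $t\ge1$,*
$$\Delta_t\le2(\varepsilon+\nu)+22aB_t+\frac{18}a\sum_{s=1}^{t-1}B_s.$$

*Proof.* Let $\psi$ equal $1$ on $[0,1/4]$, equal $0$ on $[1/2,\infty)$, and be linear in between. Put $\Psi_t=\sum_y\pi_y\psi(g_t(y)/\pi_y)$. Then $\Psi_0\le2\Delta_0$. Since $u\log(1/u)\ge(1-u)/4$ on $[1/4,1]$,
$$\Delta_t\le\Psi_t+4F_t.\tag{4}$$
We claim that for all $u,v\ge0$,
$$\psi(u)-\psi(v)\le18a(\sqrt u-\sqrt v)^2+\frac{18}a\,u\log_+(1/u).$$
Only $u<1/2$ and $v>1/4$ matter. If $u\le1/16$, the square is at least $1/16$, which suffices. Otherwise $u\log(1/u)\ge1/6$, and the left side is at most
$$6|\sqrt u-\sqrt v|\le3a(\sqrt u-\sqrt v)^2+3/a.$$

Apply the claim with $u=g_t(y)/\pi_y$ and $v=q_t(y)/\pi_y$. We have $q_t\ge g_{t-1}$, the function $\psi$ is nonincreasing, and $(\sqrt u-\sqrt v)^2\le u\log(u/v)-u+v$. Hence
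$$\Psi_t\le\Psi_{t-1}+18aD_t+18F_t/a.$$
Sum over rounds and use (4). ∎

*Proof of Theorem 1.* If $\gamma\ge1/44$, then (2) gives $\operatorname{err}(h_T)\le7^T\varepsilon$, which suffices.

Otherwise take $N=\{\rho_0<1/2\}$. By (3) and Lemma 1, $B_t\le13T\varepsilon+\gamma\Delta_t$ for $t\le T$. Substitute this in Lemma 2 with $a=\min\{\sqrt T,1/(44\gamma)\}$ and absorb the term $22a\gamma\Delta_t\le\Delta_t/2$:
$$\Delta_t\le C\varepsilon\Big(aT+\frac{T^2}a\Big)+\frac{36\gamma}a\sum_{s=1}^{t-1}\Delta_s.$$
Since $1/a\le T^{-1/2}+44\gamma$, the discrete Grönwall inequality gives
$$\Delta_t\le C\varepsilon T^{3/2}(1+\gamma\sqrt T)e^{C\gamma\sqrt T+C\gamma^2T}.$$
Now use $\gamma\sqrt T\le1+\gamma^2T$ and (2). ∎

*Proof of Theorem 2.* The target posterior of the class chosen by $h_0$ is at least $1/(kW)$. On $\{h_0=y\}$, therefore,
$$\log(1/\rho_0)\le\log(kW)+\log_+(\pi_y/q_1(y)).$$
The last term has total integral at most $\delta_1\le\varepsilon$. Take $N=\emptyset$. Then (3) and Lemma 1 give
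$$B_t\le B:=5\varepsilon+4\varepsilon\log(kW)\quad\text{for all }t.$$
Lemma 2 with $a=\sqrt T$ yields $\Delta_t\le C\sqrt T B$ for $t\le T$.

Next consider a class with $\pi_y>6B$. Its ratio $g_t(y)/\pi_y$ starts above $1/2$. It cannot enter $[1/16,1/2]$, because that would force $F_t>B$. It cannot jump across this interval, because that would force $D_t\ge\pi_y(2^{-1/2}-1/4)^2>B$. Such classes never contribute to $\Psi_t$, so $\Psi_t\le6kB$. Apply (4) and (2). ∎

### 7.2 Proof of Theorem 3

In both constructions we allow $\mu$ to have any finite mass, keeping $\int f_y\,d\mu=1$. Dividing $\mu$ and $\pi$ by that mass, and multiplying $f$ by it, does not change (1).

Class $y$ *holds* $x$ in round $t$ if $h_t(x)=y$. Its *weight* is $q_t(y)$ and its *score* is $b_yq_t(y)f_y(x)$. Setting $q_0=\pi/b$ makes $h_0$ the Bayes classifier.

It suffices to arrange $\sum_y\pi_yf_y\le1$. If all winning scores in round $0$ exceed $1/K$, we split the deficit equally among $K$ *filler* classes. They hold nothing in round $0$ and have weight zero afterwards.

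**Construction** Let $n$ be large, and put $\lambda=1+1/n$ and $p=1/(4n)$. Let $\zeta>0$ be sufficiently small in terms of $n$. The classes are $n$ *natives*, *carriers* $G_0,\dots,G_n$, *replacements* $R_1,\dots,R_n$, and one background class. The space has four kinds of region.

- **The pool** is $[1/n,1-1/n]$ with Lebesgue measure. At $u$, carrier $G_i$ has density $\lambda^iu/10$ for even $i$ and $\lambda^i(1-u)/10$ for odd $i$.
- **Block $i$**, for $1\le i\le n$, has $n$ cells of mass $p$. Native $i$ has density $4$ there. On cell $j$, with $v_j=1-1/n+(n-j)p$, set
$$f_{G_i}=(1+\zeta)\frac{j}{nv_j},\qquad f_{R_i}=(1+\zeta)f_{G_i}\frac{v_j+p}{(j+2)p}.$$
- **Private regions** have mass $s_y=1/n$ for each carrier and $s_y=3p$ for each replacement. The owner has density $1/(2ns_y)$ there.
- **The background region** $I$ has mass $100$. Each class spreads its unused probability uniformly on $I$.

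These densities are feasible. A carrier uses less than $1/2$ of its probability outside $I$. A replacement uses at most
$$(1+\zeta)^2\frac n{n+2}\Big(1+\frac1{2n}\Big)+\frac1{2n}<1.$$

**Timing** Give $G_1,R_1,G_2,R_2,\dots$ waking times $t_y$ at successive multiples of $\lceil Cn\log n\rceil$. Cut the private region of each into cells due in rounds $0,\dots,t_y-1$. The first cell has mass $s_y/12$, and all but the last have total mass $s_y/6$. The background class is to hold $I$ and all cells not yet due.

Assign prior $50$ to the background, $1-1/n$ to $G_0$, $(1-1/n)/4$ to each native, and $s_y/30$ to each remaining class. Along the intended trajectory, the background weight lies in $[100,102]$ and is nonincreasing from round $1$. The ratio of the weight of $y$ to the background weight therefore increases strictly through round $t_y-1$, and is never smaller afterwards.

On each cell, set the background density to $(1+\zeta)^{-1}$ times the value that would tie in the round when the cell is due. These densities are $\Theta(1/n)$, so the background class always wins $I$. Each private cell passes permanently to its owner on schedule. Thus the private contribution to the weight of $y$ is at most $s_y/6$ before $t_y$, and equals $s_y$ from $t_y$ on.

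**Passing the Pool** Initially $G_0$ holds the pool and its private region. Suppose $G_i$ holds just the pool and its private region when $G_{i+1}$ wakes. By symmetry take $i$ even. If their weights are $1-w$ and $w$, then $G_{i+1}$ wins exactly where
$$\frac u{1-u}<\lambda\frac w{1-w}.$$
The odds of $w$ are therefore multiplied by $\lambda$ each round until $w$ reaches $1-1/n$. This takes $O(n\log n)$ rounds.

The winning pool score is at least $\lambda^i\max\{u,1-u\}/(10n)$. This also holds, with $i=0$, before $G_1$ wakes. Earlier carriers have weight $1/n$ and a smaller power of $\lambda$. Later ones have weight at most $1/(6n)$, and $\lambda^n<3$. None of them interferes.

**Passing a Block** Carrier $G_i$ wins nothing in block $i$ until its weight reaches $v_n=1-1/n$. From then on, when the native holds cells $1,\dots,j$, its score is $j/n$ and the carrier's weight is $v_j$. The carrier takes exactly cell $j$. After $n$ rounds the native is eliminated. Before $R_i$ wakes, its score on cell $j$ is below $j/n$, while the holder's score is at least $j/n$.

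Once $R_i$ is awake and holds cells $1,\dots,j-1$, its weight is $(j+2)p$ and the carrier's is $v_j+p$. It takes exactly cell $j$. After $n$ rounds it holds the block permanently, and the carrier is ready to pass the pool.

**Errors** The stated priors give $\sum_y\pi_yf_y<1$ in every region. On a block, for instance, the native contributes $1-1/n$ and the other two classes contribute less than $1/(5n)$. All winning scores in round $0$ are $\Omega(1/n)$, so $O(n)$ fillers suffice. We may therefore take $n=\lfloor ck\rfloor$ and let all remaining classes be fillers.

The total mass is $n/4+O(1)$, and the natives have total prior $(n-1)/4$. They are all classified correctly by $h_0$. After $O(n^2\log n)$ rounds, none is ever predicted again. ∎

### 7.3 Proof of Theorem 4

We first prescribe a trajectory and then find densities that produce it.

A *plan* assigns one of finitely many holders to each point of a finite nonatomic measure space $\Omega$, in each round $0,\dots,T$. We write $|\cdot|$ for mass. The holders in round $0$ are *natives*, and they must hold nothing in round $T$. Every other class is an *invader*, with a birth round $t_y\in[2,T]$ and a seed $s_y>0$. Seeds with the same birth round sum to at most $1$. The planned weight $w_t(y)$ is the mass held in round $t-1$, plus $s_y$ if $t=t_y$.

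The plan is *regular* if no point returns to a former holder, and every transfer from $y$ to $y'$ in a round $t$ satisfies two conditions:

- Both weights are positive in round $t$.
- The ratio $w_s(y')/w_s(y)$ is strictly smaller for $s<t$, and no smaller for $s>t$, than at $s=t$. Ratios $0/0$ are ignored.

For a native, let $\varphi_y$ be the uniform probability density on its initial territory. At a transfer of $x$, set
$$\varphi_{y'}(x)=\varphi_y(x)\,w_t(y)/w_t(y').\tag{5}$$
Set $\varphi_y=0$ on points that $y$ never holds. The *cost* of $y$ is $\int\varphi_y$.

**Lemma 3.** *Suppose a regular plan has all invader costs below $e^\gamma$ and all invader weights at most $V$, where $V\ge1$. Then there is a problem with $P_{\rm src}=P_{\rm trg}$, mismatch at most $\gamma$, and total mass between $|\Omega|$ and $|\Omega|+22V$, such that before normalization the Bayes classifier $h_0$ has error in $(0,2]$ and $h_T$ has error at least $|\Omega|-1$.*

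*Proof.* Set $b_y=e^\gamma$ for invaders and $b_y=1$ otherwise, taking $P_{\rm med}\propto\pi/b$. We specify $\tilde f_y=b_yf_y$. Choose $\zeta$, then $\delta$, then $\theta$, each sufficiently small.

*On $\Omega$.* If $y$ is the $i$th holder of $x$ after its native, put $\tilde f_y(x)=(1+\zeta)^i\varphi_y(x)$. Fix a round $t\ge1$ and use the planned weights. By regularity, scores increase along the successive holders of $x$ up to the current one, and decrease after it. The inequalities are strict unless both scores vanish, so the current holder wins uniquely. There are finitely many comparisons, so all winners persist when the weights change by at most $2\delta$.

*Background.* Add a region $I$ of mass $20V$ and a background class with prior $20V(1-\delta)$. Unused probability is again spread uniformly on $I$. Give each native a prior equal to $1-\delta$ times its initial mass. Add dummy invaders so that the seeds for every birth round $2,\dots,T+1$ sum to exactly $1$. In what follows, the background weight stays in $[18V,22V]$ and invader weights stay below $2V$. The background class therefore always wins $I$.

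*Timing.* For an invader $y$, put $m_r=\delta\theta^{t_y-2-r}$ and $q_0(y)=m_{-1}$. Add private cells of masses $m_0,\dots,m_{t_y-2}$. On cell $r$, let $\tilde f_y=1$ and let the background density be $m_{r-1}/(40V)$.

Inductively, the weight of $y$ in round $r<t_y$ lies in $[m_{r-1},2m_{r-1}]$, and $y$ takes cell $r$ permanently in round $r$. Its weight is thus at most $2\delta\theta$ before round $t_y-1$, and at least $\delta$ in that round.

*Seeds.* Add a region $U$ of mass $1$. For each birth round, partition $U$ into sets $U_y$ of mass $s_y$. With $\Lambda=4V/\delta$, put $\tilde f_y=\Lambda^{t_y-T-2}$ on $U_y$. The background density on $U$ is $\Lambda^{-T-2}$, and it wins there in round $0$.

In round $t\ge1$, an invader with $t_y=t+1$ scores at least $4V\Lambda^{t-T-2}$ on $U_y$. Earlier invaders and the background score at most half of this. Later invaders score at most $2\delta\theta$. Hence $y$ holds $U_y$ in round $t_y-1$ only. All actual weights are within $2\delta$ of the planned ones, so the plan is followed.

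The densities on $U$ and the private cells have integrals tending to zero with $\delta$. They fit within the strict cost bounds. For small $\theta$ we have $\sum_y\pi_yf_y<1$, and we add fillers. The error of $h_0$ tends to $\mu(U)=1$ as $\delta\to0$. The classifier $h_T$ predicts no native, so its error is at least $(1-\delta)|\Omega|$. ∎

The plan will again pass a pool between carriers. To avoid losing a logarithm, we must spread the cost of these transfers evenly over its points. The next lemma does this. It uses the two-point decomposition familiar from Skorokhod embedding, and is a quantitative form of the fact that bounded mean-zero functions are coboundaries (Kwapień, 1984).

Let $Z$ be exponential with mean $4$.

**Lemma 4.** *There is an absolute constant $C_0\ge0$ with the following property. Let $\xi$ take finitely many values, with $\mathbb Ee^{|\xi|/2}\le15$ and $\Pr(\xi\ge7)\ge e^{-15}$. One can couple $Z$, a copy $Z'$ of $Z$, and copies $\xi_1,\xi_2,\dots$ of $\xi$ so that for all $n$,*
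$$Z-\sum_{i\le n}\xi_i\ge Z'-n\mathbb E\xi-C_0.$$

*Proof.* By Jensen's inequality, $|\mathbb E\xi|\le2\log15<6$. So $X=\xi-\mathbb E\xi$ has $\mathbb EX_+\ge e^{-15}$ and $\mathbb Ee^{|X|/2}\le225$. Choose a pair $u,v>0$ with probability
$$(u+v)\Pr(X=u)\Pr(X=-v)/\mathbb EX_+.$$
Let $H_0$ be uniform on $[0,u+v)$, and let $H_i=(H_{i-1}-u)\bmod(u+v)$. With the remaining probability, which is $\Pr(X=0)$, set every $H_i=0$.

Given the pair, $H_{i-1}-H_i$ equals $u$ with probability $v/(u+v)$ and equals $-v$ otherwise. Thus $\xi_i=\mathbb E\xi+H_{i-1}-H_i$ has the law of $\xi$. Since $u+v\le4e^{(u+v)/4}$,
$$\mathbb Ee^{H_0/4}\le1+4\cdot225^2e^{15}=:e^{C_0/4}.$$
For an independent $Z'$, it follows that $\Pr(H_0+Z'>x)\le e^{(C_0-x)/4}$. We may therefore couple $Z\ge H_0+Z'-C_0$. The sum telescopes, and $H_n\ge0$. ∎

If carrier $G$ holds a pool of mass $M$, define the *depth* of a pool point $x$ as $-\log(M\varphi_G(x))$. The pool has *reserve* $d$ if the depth of a uniform point stochastically dominates $d+Z$. Fix $d=C_0+3$. We will keep all depths at least $2$, so that the pool costs each carrier less than $1/4$.

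**Step 1: Preparing a Pool of Mass $\Theta(T)$** Take a portion of mass $1/30$ and divide it into layers $i=0,\dots,i_*$ according to the law of $\min\{\lfloor Z\rfloor,i_*\}$, where $i_*=\lceil CT^2\rceil$. Layer $i$ has mass $m_i\le e^{-i/4}/30$ and its own native.

In each of $L\ge8$ successive rounds, give each layer to a new invader with seed $e^{-i/8}/10$. These seeds sum to less than $1$. By (5), each round multiplies the holder's cost by at most $e^{-i/8}/3$. All these costs are below $1$, and at the end $m_i\varphi\le e^{-L-i}$.

Prepare $n_0$ portions in succession, using $L=\lceil d+8+\log(2n_0/r)\rceil$ for portion $r$. Then let a carrier with seed $1/60$ take one portion per round. Its weight on taking portion $r$ is at least $r/60$. In the resulting pool of mass $M=n_0/30$, layer $i$ has depth at least $d+8+i$. The procedure takes $O(n_0)$ rounds, so $n_0=\lfloor cT\rfloor$ uses fewer than $T/2$.

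Without truncation at $i_*$, the pool would have reserve $d$. We credit points of the last layer with their untruncated depths. This is harmless: each later round lowers a depth by $O(T)$, so their true depths stay above $2$.

**Step 2: Passing the Pool** Let $\tau\le T$ be a large integer. List the values of $3u^2-2u^3$ at $u=1/\tau,2/\tau,\dots,1$. Prepend terms by the rule $z_{j-1}=z_j^{3/2}$ until the first falls below $4^{-T}$. We obtain
$$8^{-T}\le z_0<\dots<z_\ell=1,\qquad\ell=\tau+O(\log T).$$
Put $p_1=z_1$, $p_j=z_j-z_{j-1}$ for $j\ge2$, and $\bar z_j=\sum_{i\ge j}p_i$. Then
$$p_j\le\frac2\tau,\qquad z_{j-1}\ge\frac{z_j^{3/2}}4,\qquad\sum_jp_j\frac{z_j}{z_{j-1}}\le1+\frac C\tau,\qquad\sum_j\frac{p_j^2}{\bar z_j}\le\frac C\tau.\tag{6}$$
Indeed, between consecutive polynomial values, $z_j\le4z_{j-1}$ and $p_j\le6\sqrt{z_j\bar z_j}/\tau$. Each remaining step contributes $O(\sqrt{z_j})$ to either sum, for a total of $O(1/\tau)$.

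In a *pass*, a new carrier with seed $Mz_0$ takes pool mass $Mp_j$ at step $j=1,\dots,\ell$. The old and new weights are $M\bar z_j$ and $Mz_{j-1}$, so these points lose depth $\xi=\log(\bar z_j/z_{j-1})$. View $\xi$ as random, with step $j$ having probability $p_j$. Comparing with $\int_0^1\log\frac{1-u}u\,du=0$ on each interval $(z_j-p_j,z_j]$ gives
$$\mathbb E\xi\le\sum_j\frac{p_j^2}{\bar z_j}+\sum_jp_j\Big(\frac{z_j}{z_{j-1}}-1\Big)\le\frac C\tau.$$

Every modified pass below will satisfy $\bar z_j/(2z_{j-1})\le e^\xi\le2/z_{j-1}$. By (6), this implies
$$\mathbb Ee^{|\xi|/2}\le\sqrt2\int_0^1\big((1-u)^{-1/2}+2u^{-3/4}\big)\,du<15.$$
The steps with $z_j\le e^{-9}$ have $\xi\ge7$ and total probability at least $e^{-15}$. Lemma 4 therefore applies. Since the pool is nonatomic, we can assign points to steps according to its coupling. Any number $n$ of identical passes then lowers the reserve by at most $n\mathbb E\xi+C_0$, and the corresponding bound holds after each intermediate pass.

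**Step 3: Eliminating a Native** Take a fresh native with a block of mass $m=M/4$, cut into cells of masses $mp_j$. A carrier *loads* the block by taking cells $\ell,\dots,1$, one per round. It *unloads* by giving cells $1,\dots,\ell$ to a new replacement with seed $mz_0$.

Suppose the carrier holds pool mass $M_1$ while loading and $M_2$ while unloading, both in $[M/2,M]$. By (5), the block costs the carrier at most $m/M_1\le1/2$. It costs the replacement
$$\sum_jp_j\frac{z_j}{z_{j-1}}\cdot\frac{M_2+m(1-z_j)+mp_j}{M_1+m(1-z_j)}.\tag{7}$$

**Step 4: No Mismatch** Take $\tau=\lfloor\sqrt T\rfloor$ and repeat the following cycle.

1. The carrier loads a block.
2. A pass begins, and pauses when the new carrier holds mass $\alpha M$.
3. The old carrier unloads.
4. The pass finishes.

Since $p_j\le2/\tau$, we can choose $\alpha\in[C_1/\tau,2C_1/\tau]$ for a large constant $C_1$. Here $M_1=M$ and $M_2=(1-\alpha)M$, so (7) is at most
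$$(1+C/\tau)(1-\alpha/2+1/\tau)<1.$$
The load increases $\xi$ by at most $\log(3/2)$ on an $\alpha$ fraction of the pool. Thus $\mathbb E\xi=O(1/\tau)$.

For small $c$, we can run $\lfloor c\tau\rfloor$ cycles in fewer than $T/2$ rounds while keeping reserve at least $d-C_0-1=2$. Every cycle eliminates mass $M/4$. Hence $|\Omega|\ge cT^{3/2}$, while $V=O(T)$.

**Step 5: Positive Mismatch** Take $\tau=\lceil C_2/\gamma\rceil$ for a large constant $C_2$, and use a different cycle.

1. A pass begins, and pauses when the new carrier holds $(1-\alpha)M$, where $\alpha\in[\gamma/8,\gamma/4]$.
2. The new carrier loads a block.
3. The pass finishes.
4. The new carrier unloads.

Now (7) is at most $(1+C/\tau)(1+2\alpha+1/\tau)<e^\gamma$. On an $\alpha$ fraction of the pool, the load decreases $\xi$ by between $\log(5/4)$ and $\log(4/3)$. Thus $\mathbb E\xi\le-\gamma/50$. In $\Theta(1/\gamma)$ cycles the reserve rises from $d$ to $d+2C_0+22$, never falling below $3$.

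We spend this gain on enlarging the pool. Put $\kappa=e^{-d-10}$ and make one ordinary pass. Let the new carrier take a fresh native's entire territory, of mass $\kappa M$, in one round. This costs $\kappa$. Make a second pass, in which the old weight is $M(\bar z_j+\kappa)$. In one further round, transfer the added points, which by (5) receive density $\kappa/M$.

Each of the two passes costs reserve at most $C_0+6$. Replacing $M$ by $(1+\kappa)M$ costs less than $1$. The old points now have reserve $d+9$, and the added points have depth at least $d+9$. For $x\ge9$, the fraction deeper than $d+x$ is at least $e^{-(x-9)/4}/2\ge e^{-x/4}$. The enlarged pool therefore has reserve $d$ again.

One such enlargement, including its cycles, takes $O(\ell/\gamma)$ rounds. With $\eta=\gamma^2T/(1+\gamma\log T)$, there is time for $J=\lfloor c\eta\rfloor$ enlargements. If $J=0$, use Step 4. Otherwise $\tau\le T$, and the last enlargement alone gives
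$$|\Omega|\ge\frac{cT(1+\kappa)^J}\gamma\ge\frac{cT^{3/2}(1+\kappa)^J}{1+\eta}\ge c'T^{3/2}e^{c'\eta}.$$
The middle inequality uses $\gamma\sqrt T\le1+\eta$, which follows from $\log T\le\sqrt T$.

**Step 6: Checking the Plan** Start in round $2$ and leave the holders unchanged after the last operation. After Step 1, there is at most one birth per round. Its seed is at most $1$, because $M\le T2^T\le4^T$. All invader costs have been shown to be below $e^\gamma$, and no point returns to a former holder.

For the remaining regularity conditions, there are two cases.

- In Step 1, a pass or an unloading, the ratio of the taker's weight to the giver's is zero before the taker's birth. It then increases strictly through their last transfer, including during pauses. Afterwards, either the giver has weight zero, or the taker's weight is constant and the giver's is nonincreasing.
- When a carrier takes points from a native, its weight has never decreased and has just increased. The native's weight is nonincreasing and reaches zero at the end of the operation.

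The plan is regular, and Lemma 3 proves both claims of Theorem 4. ∎

Apart from fillers, the construction has $O(T^3)$ classes. Merge the fillers into one class and make its source probability sufficiently small, leaving the other source probabilities proportional to $\pi$ and keeping $P_{\rm med}\propto P_{\rm src}/b$. The same $h_0$ is then the source Bayes classifier, and the trajectory and errors are unchanged. This gives the variant stated in Section 5.
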